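# Material Consumption Scheduling with Small Requirements: XNLP-Completeness and the Limits of Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Material Consumption Scheduling Problem, $n$ jobs share one machine and use up resources that are delivered at known dates. Bentert, Bredereck, Györgyi, Kaczmarczyk, and Niedermeier solved it in polynomial time for any fixed number $r$ of resources and any fixed bound $k$ on the requirements, and asked whether it is fixed-parameter tractable in $k$. We show that it is XNLP-complete, and hence W[$t$]-hard for every $t$, already for one resource and unary numbers. We also determine how far their dynamic program can be improved. Its exponent can be lowered to $d=(k+1)^r-1$. Going below $d-2r-2$ for even one pair with $rk\ge5$ is possible *if and only if* the Primal Pathwidth SETH is false. Under that hypothesis, the best exponent for one resource thus lies between $k-4$ and $k$. Without any hypothesis, the best exponent divided by $d$ converges to the best exponent of 3-SAT with respect to pathwidth. For one resource, the same results hold with $k$ bounding the processing times instead.

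## 1 Introduction

Suppose that a workshop with one machine has accepted the following four orders.

| job | $J_1$ | $J_2$ | $J_3$ | $J_4$ |
|---|---|---|---|---|
| processing time | 9 | 19 | 18 | 29 |
| units of material | 1 | 2 | 2 | 3 |

Four units of material are in stock, and four more arrive at time 38. The stock suffices for $J_1$ and $J_4$, or for $J_2$ and $J_3$. These two choices use the same number of jobs and the same amount of material, but only the first keeps the machine busy until the delivery. A delivery date can therefore test *which* jobs have been processed. We show that a long series of such tests turns the unprocessed jobs into the memory of a general nondeterministic computation. Almost every possible requirement contributes one counter to this memory.

We work with the following decision problem.

> **Material Consumption Scheduling Problem**
>
> **Input:** A set $\mathcal J$ of $n$ jobs, where job $j$ has a positive integer processing time $p_j$ and a nonzero requirement vector $a_j\in\mathbb Z_{\ge0}^r$; integer dates $0=u_1<\dots<u_q$ with supplies $\tilde b_1,\dots,\tilde b_q\in\mathbb Z_{\ge0}^r$; an integer $C$.
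>
> **Question:** Can one machine process all jobs within $[0,C]$, without preemption, so that at every moment the supplies received so far cover the requirements of the jobs started so far?

As usual, we denote it by $1|\mathrm{nr}=r|C_{\max}$.

**Related Work.** The problem goes back to Carlier [7]. For its classical complexity and approximability, see Grigoriev et al. [10] and Györgyi and Kis [11].

Our starting point is the multivariate analysis of Bentert et al. [2]. Let $a_{\max}$ be the largest requirement and $p_{\max}$ the largest processing time. For fixed $r$, they prove fixed-parameter tractability for $q+a_{\max}$. For $a_{\max}$ alone they give an XP algorithm, which records how many jobs of each requirement have been processed [2, Theorem 6]. They leave open whether the problem is fixed-parameter tractable or W[1]-hard for $a_{\max}$, even with one resource, and they ask the same for $p_{\max}$.

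The class XNLP was introduced by Elberfeld et al. [9] and developed by Bodlaender et al. [3]. Several scheduling problems are known to be XNLP-hard [3, 4, 8]. These problems have precedence constraints, whereas our jobs may be processed in any order. Counter machines serve as intermediate problems in [3] and in work of Włodarczyk [18], whose optional vector additions reappear in our Lemma 4. Klein et al. [13] show that integer programs with a triangular block structure, which model prefix constraints, are NP-hard. Their reduction is free to choose the constraints, while ours must be expressed by supply dates.

Bringmann et al. [5] derive tight exponents for several multi-machine scheduling problems from the Strong Exponential Time Hypothesis (SETH). We follow Lampis [14], who proposed to prove that improving a dynamic program is *equivalent* to improving the one for 3-SAT on path decompositions.

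**Preliminaries and Notation.** Vectors are compared coordinatewise, and $|a|$ is the sum of the coordinates of $a$. The unit vectors of $\mathbb Z^r$ are $e_1,\dots,e_r$, and $e_0=0$. Logarithms are binary. The *type* of a job is its requirement vector, so jobs of one type may have different processing times. An order of the jobs is *gapless* if processing it from time 0 without idling is feasible. For $C=\sum_jp_j$, the problem asks whether a gapless order exists. We use the following symbols.

| symbol | meaning |
|---|---|
| $k$ | upper bound on $a_{\max}$ |
| $\mathcal A$ | the set $\{0,\dots,k\}^r\setminus\{0\}$ of types |
| $d$ | the number $(k+1)^r-1$ of types |
| $N$ | $d-2r-2$, which is positive if $rk\ge5$ |
| $b_\ell$ | the cumulative supply $\tilde b_1+\dots+\tilde b_\ell$ |
| $p(S)$, $a(S)$ | total processing time and total requirement of a job set $S$ |

Let $U\ge2$ bound all numbers of an instance. The *exponent* $\eta(r,k)$ is the infimum of all $\gamma\ge1$ such that the instances with $r$ resources and $a_{\max}\le k$ can be solved in time $(n+q)^\gamma(\log U)^{O(1)}$, up to a constant factor. Here all constants may depend on $r$, $k$, and $\gamma$.

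**Primer on Bounded-Memory Computation.** A problem with input $x$ and parameter $\kappa$ is in XNLP if a nondeterministic machine solves it simultaneously in time $f(\kappa)|x|^{O(1)}$ and space $f(\kappa)\log|x|$, for a computable $f$. Hardness refers to parameterized reductions running in space $g(\kappa)+O(\log|x|)$. XNLP-hard problems are W[$t$]-hard for every $t$ [3].

Let $\lambda\in[0,1]$ be the infimum of all $\gamma\ge0$ such that satisfiability of a 3-CNF formula $\varphi$ can be decided in time $2^{\gamma w}|\varphi|^{O(1)}$, given a path decomposition of width $w$ of its primal graph. The *Primal Pathwidth SETH* (pw-SETH) [14] states that $\lambda=1$.

A refutation of the Exponential Time Hypothesis, and hence of SETH, has recently been announced [16] (see also [6]). We assume neither of these. That refutation concerns the number of variables, which can be exponential in the pathwidth, and we know of no proof that $\lambda<1$. Our three theorems hold whatever the value of $\lambda$ is.

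It is convenient to write path decompositions as programs. A *bit program* has $w$ bits, initially 0, and a sequence of $m$ instructions. Each instruction either overwrites one bit with a guessed value or checks a clause on at most three distinct bits. The program is *satisfiable* if some sequence of guesses passes all checks.

Sweeping through a path decomposition of width $w-1$ gives such a program: store each new variable in a free bit, and check each clause at a bag containing its variables. Conversely, a program gives a formula with one variable for each initial or guessed value, and the sets of current values form a path decomposition of width $w-1$. Thus $\lambda$ is also the infimum of all $\gamma$ for which bit programs can be decided in time $2^{\gamma w}(w+m)^{O(1)}$.

**Our Contributions.** Table 1 gives an overview. Our main construction turns a bit program with $w$ bits into a scheduling instance with about $2^{w/N}$ jobs (Theorem 1). It yields XNLP-completeness (Theorem 2). Together with a converse reduction, it also yields the unconditional bounds
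$$\lambda\,(d-2r-2)\ \le\ \eta(r,k)\ \le\ \min\{d,\ (\lambda+o(1))\,d\}$$
for $rk\ge5$, where $o(1)$ refers to $d\to\infty$ (Theorem 3). So either the dynamic program is optimal up to an additive $2r+2$ in the exponent for all these pairs $(r,k)$, or a constant fraction of the exponent can be saved for all large $d$.

For a constant number of resources, [2, Theorem 6] states the exponent $O(a_{\max})$, while its proof supports $O((a_{\max}+1)^r)$. For $r\ge2$, the stated bound would solve 3-SAT with $w$ variables in time $2^{O(w^{1-\delta})}$ for some $\delta>0$ (Corollary 2).

*Table 1: Our results. Only the lower bounds on the exponent assume the pw-SETH. They require $rk\ge5$.*

| setting | parameter | complexity | exponent at least | exponent at most |
|---|---|---|---|---|
| $r=1$, $a_{\max}\le k$ | $k$ | XNLP-complete | $k-4$ | $k$ |
| $r=1$, $p_{\max}\le k$ | $k$ | XNLP-complete | $k-4$ | $k$ |
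| fixed $r$, $a_{\max}\le k$ | $k$ | XNLP-complete | $(k+1)^r-2r-3$ | $(k+1)^r-1$ |
| $a_{\max}=k=1$ | $r$ | XNLP-complete | $2^r-2r-3$ | $2^r-1$ |

## 2 Computing with Unprocessed Jobs

Throughout this section, $rk\ge5$. The reduction has three layers. Schedules simulate exchanges between types, exchanges simulate counters, and counters simulate bits.

### 2.1 Enforcing Structured Schedules

We begin by describing gapless orders through their prefixes.

**Lemma 1.** *Suppose that $u_q\le p(\mathcal J)$ and $a(\mathcal J)\le b_q$. An order is gapless if and only if, for every $1\le\ell<q$, it has a prefix $S$ with $p(S)\ge u_{\ell+1}$ and $a(S)\le b_\ell$.*

*Proof.* The order is gapless exactly if, for every $\ell<q$, the jobs starting before $u_{\ell+1}$ require at most $b_\ell$. These jobs form the shortest prefix $S$ with $p(S)\ge u_{\ell+1}$. Every longer prefix requires at least as much. ∎

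Let $v_0=(k,\dots,k)$ and $v_i=v_0-e_i$ for $1\le i\le r$. For a type $a$, let $\mathbf 1_a$ be the corresponding unit vector of $\mathbb Z^{\mathcal A}$. If $x$ and $x+e_i$ are types, then the pairs $(x+e_i,v_i)$ and $(x,v_0)$ have the same total requirement. Replacing the first pair by the second changes the numbers of jobs used by the *exchange vector*
$$g_{x,i}=\mathbf 1_x-\mathbf 1_{x+e_i}+\mathbf 1_{v_0}-\mathbf 1_{v_i}.$$

**Definition 1.** An *exchange program* with bound $H\ge1$ is a sequence of $R$ *rounds*. Round $\tau$ consists of an exchange vector $g^\tau$ and a *box* $Q^\tau=\prod_{a\in\mathcal A}Q^\tau_a$, where each $Q_a^\tau\subseteq[-H,H]$ is a nonempty integer interval. The last box is $\{0\}$. A *run* is a choice of integers $\mu_1,\dots,\mu_R\in[-H,H]$ such that
$$c^\tau:=\mu_1g^1+\dots+\mu_\tau g^\tau\in Q^\tau\qquad\text{for all }\tau.$$

The difficulty in simulating such a program is that a box imposes $2d$ inequalities, while a supply date bounds the total processing time from one side only. We handle this by making successive jobs of a type slightly shorter. Processing too many or too few jobs of any type then loses time, and a single supply date detects the loss.

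**Lemma 2.** *For every exchange program there is a scheduling instance that has a gapless order if and only if the program has a run. The instance has $r$ resources, $a_{\max}\le k$, and $n=q=2HR(d+2)$, and its numbers are $O(n^4)$. All its supplies are nonzero, $b_q=a(\mathcal J)$, and $u_q<p(\mathcal J)$.*

*Proof.* **Supplies.** We list *slots* $\ell=1,\dots,n$. Slot $\ell$ has a supply $\tilde b_\ell$ and a *slack* $\sigma_\ell\in\{0,1\}$. The rounds contribute their slots in order. A round with exchange vector $g_{x,i}$ contributes:

1. for each type $a$, $2H$ *filler slots* with supply $a$ and slack 0; followed by
2. $2H$ *pairs* of consecutive slots, the first with supply $x+e_i$ and slack 1, the second with supply $v_i$ and slack 0.

Let $n_\tau$ be the number of slots in the first $\tau$ rounds. Put $h_\ell=|b_\ell|-\sigma_\ell$ and $b_0=0$. Since $|\tilde b_\ell|>\sigma_\ell$,
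$$|b_{\ell-1}|<h_\ell\le|b_\ell|.\tag{1}$$

A *filling* assigns a type to every slot. A filler slot receives its own supply vector, and a pair receives either $(x+e_i,v_i)$ or $(x,v_0)$. Let $H+\mu_\tau$ be the number of pairs of round $\tau$ that take the second option. Then the numbers of occurrences of the types in the first $\tau$ rounds form the vector $\nu^\tau+c^\tau$, where $\nu^\tau$ is the vector obtained when all $\mu_\tau$ are 0. The filler slots ensure $\nu^\tau(a)\ge\nu^{\tau-1}(a)+2H$, with $\nu^0=0$.

**Jobs.** We create $\nu^R(a)$ jobs of each type $a$. This gives $n$ jobs with total requirement $b_n$. Define
$$s_{a,2\tau-1}=\nu^\tau(a)+\min Q_a^\tau,\qquad s_{a,2\tau}=\nu^\tau(a)+\max Q_a^\tau .$$
The growth of $\nu^\tau$ gives $0\le s_{a,1}\le s_{a,2}\le\dots\le s_{a,2R}=\nu^R(a)$.

Number the jobs of each type from 1. The *rank* of the $t$-th job of type $a$ is the least index $y$ with $t\le s_{a,y}$. Write $\rho_j$ for the rank of job $j$ and $\rho(S)$ for the total rank of a set $S$. With $K=2Rn$ and $M=3K$, set
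$$p_j=M|a_j|-\rho_j>0.$$
Every set $S$ satisfies $0\le\rho(S)\le K$.

**Dates.** Write $y^+=\max\{y,0\}$ and let
$$\theta_\tau=2\tau n_\tau-\sum_{j\in\mathcal J}(2\tau-\rho_j)^+\ \in[-K,K].$$
Every set $S$ of exactly $n_\tau$ jobs satisfies
$$\rho(S)-\theta_\tau=\sum_{j\in S}(\rho_j-2\tau)^++\sum_{j\notin S}(2\tau-\rho_j)^+ .$$
For such a set, $\rho(S)\le\theta_\tau$ is therefore equivalent to the following condition.

> $(*)_\tau$ For every type $a$, the set $S$ contains the first $s_{a,2\tau-1}$ jobs of type $a$ and none beyond the first $s_{a,2\tau}$.

For $1\le\ell<n$, put $\vartheta_\ell=\theta_\tau$ if $\ell=n_\tau$ for some $\tau$, and $\vartheta_\ell=K$ otherwise. The supply dates are $u_1=0$ and
$$u_{\ell+1}=Mh_\ell-\vartheta_\ell .$$
By (1) and $M>2K$, they are strictly increasing and smaller than $p(\mathcal J)\ge M|b_n|-K$. Hence Lemma 1 applies. Since $p(S)=M|a(S)|-\rho(S)$ and $|\rho(S)-\vartheta_\ell|<M$,
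$$p(S)\ge u_{\ell+1}\iff |a(S)|>h_\ell\ \text{ or }\ \bigl(|a(S)|=h_\ell\text{ and }\rho(S)\le\vartheta_\ell\bigr).\tag{2}$$

**From a run to a gapless order.** Take a filling with the multipliers $\mu_\tau$ of the run. Since $c^R=0$, it uses each type as often as there are jobs of that type. Place the jobs of each type into their slots by increasing number.

Let $S$ consist of the first $\ell<n$ jobs. Then $a(S)\le b_\ell$ and $|a(S)|\ge h_\ell$. If $\ell=n_\tau$, then $c^\tau\in Q^\tau$ gives $(*)_\tau$, so $\rho(S)\le\vartheta_\ell$. For all other $\ell$, we have $\rho(S)\le K=\vartheta_\ell$. By (2) and Lemma 1, the order is gapless.

**From a gapless order to a run.** For $1\le\ell<n$, let $S_\ell$ be the prefix given by Lemma 1. Put $S_0=\emptyset$ and $S_n=\mathcal J$. By (2), we have $h_\ell\le|a(S_\ell)|\le|b_\ell|$, and this also holds for $\ell=n$. By (1), the prefixes $S_0,\dots,S_n$ are strictly increasing. There are only $n$ jobs, so $S_\ell$ consists of exactly the first $\ell$ jobs.

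If $\sigma_\ell=0$, then $a(S_\ell)=b_\ell$. If $\sigma_\ell=1$, then $a(S_\ell)=b_\ell-e_y$ for some $y\in\{0,\dots,r\}$. Thus every filler slot holds a job of its own type, and every pair holds jobs of types $(x+e_i-e_y,\ v_i+e_y)$. Unless $y\in\{0,i\}$, the vector $v_i+e_y$ has a coordinate $k+1$ and is not a type. So the order is a filling, and it defines multipliers $\mu_\tau\in[-H,H]$.

For $\tau<R$, slot $n_\tau$ has slack 0, and (2) gives $\rho(S_{n_\tau})\le\theta_\tau$. Hence $(*)_\tau$ holds, which implies $c^\tau\in Q^\tau$. Finally, $c^R=0$ because all jobs are used. ∎

### 2.2 Simulating Counters

Next, we reserve $2r+2$ types for bookkeeping and turn every other type into a counter.

**Definition 2.** A *counter program* with bound $D$ has integer *registers*, namely $N$ counters and an accumulator $\alpha$. It is a sequence of instructions of the following kinds:

1. *guess*: give $\alpha$ an arbitrary value;
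2. *double*: replace $\alpha$ by $2\alpha$;
3. *add* $\alpha$ to a specified counter, or *subtract* it;
4. *test* that a specified register lies in a specified nonempty integer interval within $[-D,D]$.

A *run* is an execution that starts and ends with all registers 0, keeps them in $[-D,D]$, and passes all tests.

**Lemma 3.** *For every counter program with bound $D\ge1$ and $L\ge1$ instructions, there is an exchange program with bound $H=4Dd(rk+1)$ and $O(dL)$ rounds that has a run if and only if the counter program has one.*

*Proof.* **Roles of the types.** The types other than $v_0,\dots,v_r$ form the set $V=\{a\in\mathcal A:|a|\le rk-2\}$. Join two types of $V$ if they differ by a unit vector. This graph is connected: every type can be decreased to a unit vector, and distinct unit vectors $e_i,e_j$ have the common neighbor $e_i+e_j$.

Let $x^*=v_0-e_1-e_r\in V$, and obtain $z$ by decreasing a positive coordinate of $x^*$ by one. Since $|z|=rk-3\ge2$, all grid neighbors of $z$ in $\{0,\dots,k\}^r$ belong to $V$. Select one neighbor in each of the $r$ directions, including $x^*$. These neighbors and $z$ are the $r+1$ *buffers*. The remaining $N$ types of $V$ are identified with the counters.

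A vector $c\in\mathbb Z^{\mathcal A}$ *represents* a state of the counter program if $c(v_0)=\alpha$, if $c(v_1)=\dots=c(v_r)=0$, and if $c$ agrees with the state on all counters. Its buffer entries are arbitrary, and we ignore them until the last step of the proof.

For each direction $i$, let $f_i=g_{x,i}$, where $x$ and $x+e_i$ are both buffers. Apart from the buffers, $f_i=\mathbf 1_{v_0}-\mathbf 1_{v_i}$. We write $[g]$ for the round with vector $g$ and box $[-H,H]^{\mathcal A}$. We write $[g;a]$ if the box also requires $c(a)=0$.

**Instructions.** Suppose that the current vector represents a state.

*Add and subtract.* Let $\{x,x+e_i\}$ be an edge of $V$, and consider the two rounds
$$[g_{x,i};v_0],\quad[f_i;v_i].$$
The first forces the multiplier $-\alpha$ and leaves $c(v_i)=\alpha$. The second forces the multiplier $\alpha$ and restores $c(v_0)$ and $c(v_i)$. Together they move the amount $\alpha$ from $x$ to $x+e_i$. In the same way, $[f_i;v_0],[g_{x,i};v_i]$ moves $\alpha$ from $x+e_i$ to $x$.

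To subtract $\alpha$ from a counter, we move it along a shortest path from that counter to a buffer. To add $\alpha$, we traverse the path in the other direction. The changes at the inner vertices cancel.

*Guess and double.* Apart from the buffers, $g_{x^*,1}=\mathbf 1_{v_0}-\mathbf 1_{v_1}-\mathbf 1_{v_r}$. This includes the case $r=1$, in which the last two terms coincide. Consider
$$[g_{x^*,1}],\quad[f_1;v_1],\quad[f_r;v_r].$$
If the first multiplier is $\mu$, then the first round changes $c(v_0)+\dots+c(v_r)$ from $\alpha$ to $\alpha-\mu$. The other two rounds collect this sum in $v_0$. As $\mu$ is free, this implements a guess. Replacing the first round by $[g_{x^*,1};v_0]$ forces $\mu=-\alpha$ and implements doubling.

*Tests.* After every instruction, we append a round $[f_1;v_1]$, whose multiplier must be 0. We shrink its box so that all registers lie in $[-D,D]$. If the instruction is a test, then this is its only round, and its box also imposes the test.

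The program ends with a round with vector $f_1$ and box $\{0\}$, whose multiplier must again be 0. By induction over the instructions, every run of the exchange program yields a run of the counter program.

**The bound $H$ suffices.** Conversely, translate a run of the counter program as described. In a guess we have $|\mu|\le2D$. It follows that all multipliers and all non-buffer entries have absolute value at most $4D$ throughout.

Every exchange vector, and hence every intermediate vector $c$, satisfies
$$\sum_a c(a)=0\qquad\text{and}\qquad\sum_a c(a)\,(a-z)=0 .$$
Let $\Sigma\le4Dd$ be the sum of $|c(a)|$ over all non-buffers. The only buffer that contributes to coordinate $i$ of the second equation is the selected neighbor $z\pm e_i$. Its entry is therefore at most $k\Sigma$ in absolute value. The first equation then gives $|c(z)|\le(rk+1)\Sigma$.

So all buffer entries lie in $[-H,H]$. At the end $\Sigma=0$, and they vanish as required. ∎

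### 2.3 Simulating Bits

An interval test can inspect the leading bit of a counter. We reach the other bits by rotating the counter in place, so that no counter has to be kept empty.

**Lemma 4.** *Given a bit program with $w$ bits and $m$ instructions, put $B=\lceil w/N\rceil+3$. There is a counter program with bound $D=2^{B+1}$ and $O(mB^2+N)$ instructions that has a run if and only if the bit program is satisfiable.*

*Proof.* Between the operations below, each counter lies in $[0,2^B-1]$ and is viewed as a string of $B$ bits. A *range test* tests membership in this interval. The $w$ program bits occupy fixed positions among the lowest $B-3$ positions of the counters. The three highest positions of the first counter are *scratch positions* and normally hold 0.

*Optional addition.* Let $\delta\in\mathbb Z^N$ have at most two nonzero entries, each of absolute value at most $2^B$. Guess $\alpha$ and test $\alpha\in[0,1]$. For $y=0,\dots,B$, add $\alpha$ to or subtract it from the counters as prescribed by the signs of the entries of $\delta$ and the $y$-th binary digits of their absolute values, and then double $\alpha$. This adds either 0 or $\delta$ to the counters, using $O(B)$ instructions. Testing $\alpha=1$ instead makes the addition mandatory.

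*Rotation.* To double a counter, guess $\alpha$, subtract it, test the counter for 0, and add $\alpha$ twice. Then optionally add $-(2^B-1)$ and apply a range test. If the leading bit was 0, the doubled value is at most $2^B-2$, so the option must be declined. Otherwise the doubled value is at least $2^B$, so the option must be taken. In both cases the bit string is rotated cyclically by one position.

*Operations on one position.* We test the leading bit for 0 with the interval $[0,2^{B-1}-1]$. We flip it by adding $2^{B-1}$, optionally adding $-2^B$, and applying a range test. If the first addition is optional too, the leading bit receives an arbitrary value. To perform one of these operations at another position, we rotate that position to the front, perform the operation, and complete the cycle of $B$ rotations. This takes $O(B^2)$ instructions. In particular, it implements the guesses of the bit program.

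*Moving a bit.* Let $i\ne j$ be positions, in the same counter or in different ones, where $j$ holds 0. Let $E_i,E_j\in\mathbb Z^N$ be their place values. Optionally add $E_j-E_i$, apply range tests to the affected counters, and test position $i$ for 0.

If $i$ holds 1, the option must be taken, and it sets $j$ and clears $i$. If $i$ holds 0, taking the option makes a counter negative or puts a 1 in position $i$ by borrowing, so it must be declined. Hence the bit moves to $j$, position $i$ holds 0, and nothing else changes.

*Checking a clause.* Flip the bits that occur negated in the clause, and move the bits of the clause to distinct scratch positions. The clause is satisfied exactly if the first counter now lies in $[2^{B-3},2^B-1]$. Test this, move the bits back, and undo the flips.

At the end, we clear each counter by a guess and a subtraction, and we clear $\alpha$ by a last guess. In a successful execution of each operation, all values stay within $[-D,D]$. ∎

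Combining the three layers gives our main reduction.

**Theorem 1.** *Let $rk\ge5$. A bit program with $w$ bits and $m$ instructions can be transformed into an instance of $1|\mathrm{nr}=r|C_{\max}$ with $a_{\max}\le k$, with numbers of size $O(n^4)$, and with*
$$n=q\le2^{w/N}(d+w+m)^{O(1)},$$
*that is a yes-instance if and only if the program is satisfiable. The transformation can be carried out in time $n\,(d+w+m)^{O(1)}$. It can also be carried out in space $O(\log n)+g(r,k)$ for a computable $g$. The hidden constants are absolute.*

*Proof.* Apply Lemmas 4, 3, and 2, and set $C=p(\mathcal J)$. We have $D\le2^{w/N+5}$, $rk\le d$, and $R=O(d(mB^2+N))$, which gives the bound on $n$. The two intermediate programs are constructed in time $(d+w+m)^{O(1)}$. Each of the $R$ thresholds $\theta_\tau$ takes one pass over the jobs, which gives the time bound.

For the space bound, note that the first two translations replace each instruction by an explicit sequence that depends only on that instruction and on $r$, $k$, and $B$. The paths in $V$ depend only on $r$ and $k$, and all constants have $O(\log n)$ bits because $2^B\le n$. In Lemma 2, every number is obtained by a constant number of nested counting and summation loops over rounds, slots, and jobs. The usual composition of space-bounded reductions completes the proof. ∎

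## 3 Completeness and the Optimal Exponent

We first give the upper bounds and then compare them with Theorem 1.

### 3.1 Reducing Scheduling to Bit Programs

The next lemma streamlines the dynamic program of Bentert et al. by adding one job at a time. The two exchange arguments in its proof are their Lemmas 1 and 2.

**Lemma 5.** *Group the jobs of an instance $I$ by type or, if $r=1$, by processing time. Suppose that there are at most $d$ groups.*

1. *For fixed $r$ and $d$, the instance can be solved in time $O(n^d+q)\cdot\log^{O(1)}(nqU)$.*
2. *One nondeterministic machine, independent of $r$ and $d$, solves it in time $|I|^{O(1)}$ with a main tape of at most $d\lceil\log(n+1)\rceil$ bits and $O(\log|I|)$ further bits.*

*Proof.* Delaying a job never violates a supply constraint. So we may assume that the machine works without interruption from time $C-p(\mathcal J)$, and we reject if this number is negative.

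Sort each group by nonincreasing processing time if we group by type, and by nondecreasing requirement otherwise. If two jobs of a group are scheduled against this order, swap them. For each $t$, the first $t$ jobs then take at least as long as before and require at most as much. Hence the schedule stays feasible, and we may assume that every group is processed in sorted order.

A prefix $S$ is now described by one count per group. The next job $j$ of a group may follow $S$ exactly if $a(S)+a_j$ has been supplied by time $C-p(\mathcal J)+p(S)$. This is a reachability problem with at most $(n+1)^d$ states. With prefix sums and binary search over the dates, each transition takes polylogarithmic time. This proves the first claim.

For the second claim, store the counts of the nonempty groups on the main tape and guess the $n$ transitions. The position of a job in its group can be recomputed by counting. Two sums of input numbers can be compared in logarithmic space by adding column by column. ∎

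We also need the width-preserving form of the Cook–Levin construction. It is known in several variants [1, 12, 17], and we include a proof of the one we use.

**Lemma 6.** *Fix a nondeterministic Turing machine with read-only input $x$. Suppose that it has a binary main tape with $s$ cells, uses $O(\log Z)$ further bits, and halts within $Z$ steps, where $Z\ge s+|x|$. Then one can compute, in space $O(\log Z)$, a bit program with $s+O(\log Z)$ bits and $Z^{O(1)}$ instructions that is satisfiable if and only if the machine accepts.*

*Proof.* A constraint on $O(\log Z)$ bits is a conjunction of $Z^{O(1)}$ clauses. A long clause is split as usual into $(l_1\vee l_2\vee y_1)$, $(\bar y_1\vee l_3\vee y_2)$, and so on, with two auxiliary bits holding the $y_i$ alternately. So a bit program can check any such constraint. It can also copy a bit, by guessing the target and checking equality.

We use $s$ bits for the main tape and $O(\log Z)$ bits for the *control*, which consists of the state, the head positions, and the other work tapes. To simulate a step, guess the scanned symbol, the written symbol, and the next control, and check them against the transition rules.

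Then go through the cells of the main tape. For each cell, guess a temporary bit and check the following constraint: if the head is at this cell, then the cell holds the scanned symbol and the temporary bit is the written symbol; otherwise the temporary bit equals the cell. Copy the temporary bit into the cell. After the last cell, copy the next control into the current one.

We set up the initial configuration, simulate $Z$ steps while letting halting configurations repeat, and check that the final state accepts. All instructions can be listed in space $O(\log Z)$. ∎

### 3.2 Applying Both Reductions

We can now answer the question about $a_{\max}$.

**Theorem 2.** *For every fixed $r\ge1$, the problem $1|\mathrm{nr}=r|C_{\max}$ is XNLP-complete when parameterized by $a_{\max}$. For $a_{\max}=1$, it is XNLP-complete when parameterized by $r$. Both statements hold for binary and for unary encoding.*

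*Proof.* Membership follows from Lemma 5.

For hardness, take an instance $(x,\kappa)$ of a problem in XNLP. It is decided by a machine with a binary main tape of $f(\kappa)\lceil\log|x|\rceil$ cells, where $f(\kappa)\ge1$. Apply Lemma 6 with $Z=(f(\kappa)|x|)^{O(1)}$. The resulting bit program has $w=f(\kappa)\lceil\log|x|\rceil+O(\log Z)$ bits.

For the first statement, choose $k=f(\kappa)+4$. For the second, choose $k=1$ and $r=f(\kappa)+4$. In both cases $rk\ge5$ and $N\ge f(\kappa)$, so $2^{w/N}\le Z^{O(1)}$. Theorem 1 produces an equivalent instance with $n\le(dZ)^{O(1)}$, using space $O(\log|x|)$ plus a function of $\kappa$. Its numbers are polynomial in $n$ and can be written in unary within the same space. ∎

The same two reductions determine the exponent.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $r$ and $k$ with $rk\ge5$ and with $d=(k+1)^r-1$,*
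$$\lambda\,(d-2r-2)\ \le\ \eta(r,k)\ \le\ \min\{d,\ (\lambda+\varepsilon)\,d+C_\varepsilon\}.$$
*In particular, $\eta(r,k)/d\to\lambda$ as $d\to\infty$.*

*Proof.* Fix $r$ and $k$, and suppose that some algorithm achieves the exponent $\gamma\ge1$. By Theorem 1, it decides bit programs in time $2^{\gamma w/N}(w+m)^{O(1)}$. Hence $\lambda\le\gamma/N$, which is the lower bound.

The first part of Lemma 5 gives $\eta(r,k)\le d$. Its second part and Lemma 6 turn an instance $I$ into a bit program with at most $d\lceil\log(n+1)\rceil+O(\log|I|)$ bits and $|I|^{O(1)}$ instructions. The hidden constants are absolute, because at most $n$ groups are nonempty. By the definition of $\lambda$, this program can be decided in time
$$O\bigl((2n+2)^{(\lambda+\varepsilon)d}\,|I|^{C_\varepsilon}\bigr),$$
where $C_\varepsilon\ge1$ depends only on $\varepsilon$. Since $|I|=O(r(n+q)\log U)$, the second upper bound follows.

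For the limit, note that $r\le\log(d+1)$ and that only finitely many pairs have $rk<5$. ∎

**Corollary 1.** *The following statements are equivalent.*

1. *The pw-SETH is false.*
2. *For some pair with $rk\ge5$, we have $\eta(r,k)<d-2r-2$.*
3. *For some $\varepsilon>0$, we have $\eta(r,k)\le(1-\varepsilon)d$ for all pairs with sufficiently large $d$.*

*Proof.* By the limit in Theorem 3, the first statement implies the third. The third implies the second, by taking $r=1$ and $k$ large. The second implies $\lambda<1$ by the lower bound in Theorem 3. ∎

For example, exponent $5.99$ for one resource and requirements at most 10 would refute the pw-SETH. It would also decide satisfiability of arbitrary Boolean formulas $\varphi$ with $w$ variables in time $(2-\varepsilon)^w|\varphi|^{O(1)}$ for some $\varepsilon>0$. Indeed, formulas can be evaluated in logarithmic space [15], so Lemma 6 applies with the assignment on the main tape.

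We turn to the running time stated in [2, Theorem 6], referring to the arXiv version. The proof there bounds the number of types by $(a_{\max}+1)^r$, but its last estimate uses $r(a_{\max}+1)$ for this number in the exponent. Membership in XP is not affected. The next corollary shows that, for $r\ge2$, the stated factor $n^{O(a_{\max})}$ is unlikely to be attained by any algorithm. Its assumption follows from the hypothesis SH of [6] and does not involve pathwidth.

**Corollary 2.** *Assume that there is no $\delta>0$ for which 3-SAT with $w$ variables can be solved in time $2^{O(w^{1-\delta})}$. Then, for every fixed $r\ge1$ and $0<\varepsilon<1$, no algorithm solves all unary instances $I$ of $1|\mathrm{nr}=r|C_{\max}$ in time $|I|^{O(a_{\max}^{\,r-\varepsilon})}$.*

*Proof.* A 3-CNF formula with $w$ variables gives a bit program with $w$ bits and $O(w^3)$ instructions. Choose $k=\lceil w^{1/r}\rceil+4$. Then $(k+1)^r\ge w+5^r$, so $N\ge w$, and $d=O(w)$. Theorem 1 produces a unary instance of size $w^{O(1)}$ in polynomial time. The supposed algorithm would solve it in time $2^{O(w^{1-\varepsilon/r}\log w)}$. ∎

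## 4 A Look at Further Parameters

With one resource, reversing the order of the jobs interchanges time and material. This answers the question about $p_{\max}$.

**Proposition 1.** *The problem $1|\mathrm{nr}=1|C_{\max}$ is XNLP-complete when parameterized by $p_{\max}$, for binary and for unary encoding. For $k\ge5$, its exponent on instances with $p_{\max}\le k$ lies between $\lambda(k-4)$ and $\min\{k,(\lambda+\varepsilon)k+C_\varepsilon\}$.*

*Proof.* Membership and the upper bounds follow as before, with the jobs grouped by processing time in Lemma 5.

For the lower bounds, take a one-resource instance from Lemma 2. Define a new instance by
$$p'_j=a_j,\qquad a'_j=p_j,\qquad u'_\ell=a(\mathcal J)-b_{q+1-\ell},\qquad b'_\ell=p(\mathcal J)-u_{q+1-\ell},$$
and $C'=a(\mathcal J)$. The dates $u'_\ell$ increase strictly from 0 and stay below $p'(\mathcal J)$. The cumulative supplies $b'_\ell$ are positive and increase to $a'(\mathcal J)$. So Lemma 1 applies to both instances.

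For $1\le\ell<q$, a set $S$ satisfies $p(S)\ge u_{\ell+1}$ and $a(S)\le b_\ell$ exactly if its complement $S'$ satisfies $a'(S')\le b'_{q-\ell}$ and $p'(S')\ge u'_{q-\ell+1}$. Hence an order is gapless in the old instance exactly if its reverse is gapless in the new one.

Thus, for $r=1$, Theorem 1 holds with $p_{\max}$ in place of $a_{\max}$. The hardness proofs of Theorems 2 and 3 then apply unchanged. ∎

Bentert et al. say that a job *dominates* another if it is at least as long and requires no more. They solve the problem in polynomial time when the jobs form a single chain under domination, and they suggest measuring the distance from this case. One natural measure is the number of chains needed to cover all jobs. Jobs of equal type form a chain, so Theorem 2 shows that the problem is XNLP-hard for this measure, already with one resource.

## 5 Conclusion

The dynamic program of Bentert et al. keeps one counter per type. We have shown that all but $2r+2$ of these counters can be used as general-purpose memory. For one resource, the problem is consequently XNLP-complete for each of $a_{\max}$ and $p_{\max}$, and lowering the exponent $k$ by more than four for some $k\ge5$ is equivalent to refuting the pw-SETH.

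The additive gap remains. Assuming the pw-SETH, where between $k-4$ and $k$ does the exponent for one resource lie? Our tests also rely on many different processing times within a type. The reduction therefore says nothing about the combined parameter $a_{\max}+p_{\max}$ or about the number of distinct jobs.
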